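# Replica partition functions, a threefold Wronskian, and Painlevé transcendents for β = 1 and 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replica partition functions of Dyson's three symmetry classes are shown to obey a bilinear identity. At matrix sizes $N+1$, $N$, $N-1$ ($N$ odd) and replica numbers $n$, $2n+1$, $n+1$, the unitary one is, up to elementary factors, the Wronskian of the orthogonal and symplectic ones. The latter two solve linear second-order equations whose potential comes from the Painlevé transcendent of the unitary class. This holds for all complex $n$, for the one-point function of the Gaussian ensembles and the two-point function of the circular ensembles. In the circular case we prove that the microscopic limit exists off the unit circle for all complex replica numbers, and identify it by explicit boundary conditions. For complex conjugate exponents with real part above $-1/2$ the asymptotics is uniform up to the circle. This extends the Painlevé V transition of Claeys, Its and Krasovsky to $\beta=1$ and $4$.

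---

The replica partition function $\langle\det^n(\epsilon-\mathcal H)\rangle$ of a random matrix yields its Green's function as $n\to0$. Kanzieper [1] found that for unitary symmetry it is governed by a Toda lattice, and by a Painlevé equation in which $n$ is a parameter. He expected the orthogonal and symplectic classes to call for another hierarchy, the Pfaff lattice.

We ask instead whether the partition functions of the three classes are related to one another. They are, once both the sizes and the replica numbers are staggered. For ${\rm Im}\,\epsilon>0$ and $n\in\mathbb C$, put

$$
\begin{aligned}
Z_+&=\langle{\det}^{n}(\epsilon-\mathcal H)\rangle_{{\rm GOE}_{N+1}},\\
Z_0&=\langle{\det}^{2n+1}(\epsilon-\mathcal H)\rangle_{{\rm GUE}_{N}},\\
Z_-&=\langle{\det}^{n+1}(\epsilon-\mathcal H)\rangle_{{\rm GSE}_{N-1}}.
\end{aligned}\tag{1}
$$

The eigenvalue densities are proportional to $|\Delta|\prod e^{-\lambda^2/2}$, $\Delta^2\prod e^{-\lambda^2}$ and $\Delta^4\prod e^{-\lambda^2}$, where $\Delta$ is the Vandermonde determinant. The ensemble ${\rm GSE}_{N-1}$ has $(N-1)/2$ doubly degenerate levels, so $N$ is odd whenever the symplectic class is involved. Each factor $\epsilon-\lambda$ is raised to its principal power. We shall prove that

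$$
Z_0=\epsilon Z_+Z_-+Z_+'Z_--Z_+Z_-' .\tag{2}
$$

The three replica limits thus lie at three consecutive sites, $2n+1=1,0,-1$, of the unitary Toda lattice.

Behind (2) is a linear differential equation. Our main application of it is Theorem 3, which determines the thermodynamic limit of the two-point partition functions for $\beta=1,4$ at arbitrary complex replica numbers.

*Earlier approaches.*—(i) Saddle point evaluations of the orthogonal and symplectic $\sigma$ models give large-frequency asymptotics, with an uncontrolled continuation in $n$ [2]. Exact treatments give Pfaffians of growing size [3], or equations that couple different matrix sizes [4].

(ii) The reduction of $\beta=1,4$ to $\beta=2$ by a first-order operator, called $\delta$ below, goes back to Ref. [5]. For polynomial potentials, Stojanovic [6] related the three partition functions through a small determinant. For gap probabilities the reduction ends in quadratures of Painlevé functions [7]. A Riccati equation over Painlevé I was derived in the physics of unoriented surfaces [8]. Fyodorov [9] has recently reduced the $\beta=1,4$ matrix Airy integrals to unitary data by a recursion in the size.

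The closest precedent for (2) is due to Bershtein and Shchechkin [10]. They write the parameterless Painlevé III tau function as a Wronskian of two series of $c=-2$ conformal blocks. They also discuss Painlevé VI and point out the link with $\beta=1,4$ matrix models.

(iii) The thermodynamic limit of the unitary two-point partition function at noninteger replica numbers was found by Claeys, Its and Krasovsky [11]. For general $\beta$ there are Fisher–Hartwig asymptotics and probabilistic representations for real powers of $|\det|$ on the unit circle [12]. We know of no earlier counterpart of Ref. [11] for $\beta=1$ or $4$.

*Bilinear identities and exact linear reduction.*—Let $w$ be a weight on an oriented contour $\Gamma$, smooth in its interior, with absolutely convergent moments. Suppose that $f$ and $g=(fw)'/w$ are polynomials with $\deg f\le3$ and $\deg g\le2$. Suppose also that, for every polynomial $q$,

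$$
(fwq)({\rm start})=(-1)^N(fwq)({\rm end}).\tag{3}
$$

The operator $\delta q=fq'+gq=(fwq)'/w$ raises degrees by at most two. With $m=(N-1)/2$, and points ordered along $\Gamma$, define the unnormalised averages

$$
\begin{aligned}
\langle X\rangle_+&=\int_{x_1<\dots<x_{N+1}}X\,\Delta\prod w(x_j)\,dx_j,\\
\langle X\rangle_0&=\int_{\Gamma^N}X\,\Delta^2\prod (fw^2)(y_j)\,dy_j,\\
\langle X\rangle_-&=\int_{\Gamma^m}X\,\Delta^4\prod (f^2w^2)(x_j)\,dx_j .
\end{aligned}\tag{4}
$$

In the last one we list each variable twice, so the three lists have $M=N+1,N,N-1$ entries. Let $P(z)$ be the monic polynomial whose roots form the list, and let $p_k$ be its power sums. Put $\tau_\pm=\langle1\rangle_\pm$ and $\tau_0=\langle1\rangle_0$.

As in the tau function approach [4,13], we combine a bilinear identity with a loop equation. Here the bilinear identity connects different symmetry classes.

(i) *With* Res *denoting the coefficient of $1/z$ in the formal expansion at infinity,*

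$$
{\rm Res}\,\langle P\rangle_+\langle P^{-1}\rangle_0=0,\qquad
{\rm Res}\,\big(\delta\langle P\rangle_-\big)\langle P^{-1}\rangle_0=0 .\tag{5}
$$

For a polynomial $Q$ one has ${\rm Res}\,Q/P=\sum_jQ(y_j)/P'(y_j)$. Moreover, $\Delta^2/P'(y_j)$ is a polynomial of degree $N-1$ in $y_j$. It therefore suffices to show that $Q=\langle P\rangle_+$ and $Q=\delta\langle P\rangle_-$ obey

$$
\int_\Gamma Q\,q\,fw^2\,dz=0\qquad(\deg q\le N-1).\tag{6}
$$

Put $h=fwq$. Since $\deg\delta q\le N+1$, any $N+3$ points satisfy

$$\sum_i(-1)^i\,\delta q(X_i)\,\Delta(X\setminus X_i)=0 .$$

Multiply by $\prod w(X_j)$ and integrate over ordered points. In the $i$th term, integrate first over $X_i$ between its neighbours, using $w\,\delta q=h'$. The endpoint terms cancel by (3), leaving

$$\int_{x_1<\dots<x_{N+2}}\Delta(x)\sum_i(-1)^ih(x_i)\prod w(x_j)\,dx_j=0 .$$

With $z=x_i$ we have $(-1)^i\Delta(x)=(-1)^NP(z)\Delta(x\setminus x_i)$. The sum over $i$ lets $z$ run through all of $\Gamma$. This is (6) for $\langle P\rangle_+$.

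In the symplectic case, the residues of $q(z)/\prod_{j=0}^m(z-x_j)^2$ add up to zero. Integrate this identity against $\Delta^4\prod f^2w^2$ in $m+1$ variables. With $k=fw\langle P\rangle_-$, each residue contributes $\int(h'k-hk')$. By (3) this equals $-2\int hk'$, which gives (6) again.

(ii) Now let $\deg f\le2$, and write $f=\sum f_kx^k$, $g=\sum g_kx^k$. Apply $\sum_j\partial_j\circ f(x_j)$ to any of the densities in (4) and integrate. The boundary terms cancel by (3), and in all three cases

$$
\big\langle g_2p_2+[g_1+(M-1)f_2]\,p_1+M[g_0+\tfrac12(M-1)f_1]\big\rangle=0 .\tag{7}
$$

**Theorem 1.** *Let $w=w_0(x)e^{tx}$, with $\Gamma$ and $f$ independent of $t$ and $\deg f\le2$. Let the above hypotheses hold locally uniformly in a domain of $t$, with $\tau_0\not\equiv0$. Put $H=\tau_0'/\tau_0$ and $\gamma=g_1+(N-1)f_2$. Then $\psi_\pm=\tau_\pm/\sqrt{\tau_0}$ satisfy*

$$
(g_2\psi')'\pm\big(\gamma\psi'+\tfrac12\gamma'\psi\big)+\big[\tfrac34g_2H'+\tfrac12f_2H+g_0+(N-\tfrac12)f_1\big]\psi=0,\tag{8}
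$$

*where primes denote $d/dt$. For odd $N$,*

$$
g_2(\tau_+'\tau_--\tau_+\tau_-')+\gamma\,\tau_+\tau_-={\rm const}\cdot\tau_0 .\tag{9}
$$

To prove this, put $d_k=p_k(x)-p_k(y)$, and let double brackets denote the product of the averages $\langle\cdot\rangle_\pm$ and $\langle\cdot\rangle_0$. We have

$$P_x/P_y=z^{\pm1}\big[1-d_1/z+(d_1^2-d_2)/2z^2+\dots\big].$$

For the symplectic list,

$$\delta P_x/P_x=g_2z^2+\gamma z+g_0+(N-1)f_1+f_2p_1(x)+\mathcal O(1/z).$$

Set $L_\pm=\pm\gamma d_1+f_2p_1(x)+g_0+(N-\frac12\pm\frac12)f_1$. The two identities (5) become

$$\langle\!\langle d_1^2-d_2\rangle\!\rangle=0,\qquad\langle\!\langle\tfrac12g_2(d_1^2-d_2)+L_-\rangle\!\rangle=0,$$

while (7) gives $\langle\!\langle g_2d_2\pm L_\pm\rangle\!\rangle=0$. For either sign, therefore,

$$\langle\!\langle g_2d_1^2+L_\pm\rangle\!\rangle=0 .$$

An insertion of $p_1(x)$ acts on $\tau_\pm$ as $\partial_t$, and one of $p_1(y)$ acts on $\tau_0$ as $\frac12\partial_t$. In particular,

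$$\langle\!\langle d_1\rangle\!\rangle=\tau_0^{3/2}\psi_\pm',\qquad\langle\!\langle d_1^2\rangle\!\rangle=\tau_0^{3/2}\big(\psi_\pm''+\tfrac34H'\psi_\pm\big).$$

Since $g_2'=f_2$ and $\gamma'=f_1$, Eq. (8) follows. Its two versions are mutually adjoint, so $g_2(\psi_+'\psi_--\psi_+\psi_-')+\gamma\psi_+\psi_-$ is constant. This is (9). ∎

*Gaussian ensembles.*—Take $w=x^ne^{-x^2/2+\epsilon x}$ on $\Gamma=\mathbb R+i$, with $f=x$ and $g=-x^2+\epsilon x+n+1$. Cauchy's theorem in the centre of mass moves $\Gamma$ to $\mathbb R+\epsilon$. Setting $x=\epsilon-\lambda$ then gives

$$\tau_\pm\propto e^{(N\pm1)\epsilon^2/2}Z_\pm,\qquad\tau_0\propto e^{N\epsilon^2}Z_0 .$$

Thus (9) is (2) up to a constant factor. The factor is one, because both sides of (2) behave as $\epsilon^{N(2n+1)}$ when $\epsilon\to i\infty$.

The function $\varphi=Z_0'/Z_0$ is the transcendent of Refs. [1,14]. With the signs as corrected in Ref. [13], it obeys

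$$(\varphi'')^2-4(\epsilon\varphi'-\varphi)^2+4\varphi'(\varphi'+2N)(\varphi'-4n-2)=0 .$$

By (8), *for every complex $n$ the functions $y=e^{\pm\epsilon^2/4}Z_\pm/\sqrt{Z_0}$ solve the same Schrödinger equation with a Painlevé IV potential*:

$$
-y''+\big(\tfrac14\epsilon^2-\tfrac34\varphi'\big)\,y=\tfrac12(N-2n-1)\,y .\tag{10}
$$

*Circular ensembles.*—The two-point function requires both retarded and advanced replicas. For $M$ points on the unit circle with probability density proportional to $|\Delta|^\beta$, put

$$
Z_M^{(\beta)}(a,b;\xi)=\Big\langle\prod_{j=1}^M(1-rz_j)^a(1-r/z_j)^b\Big\rangle,\qquad\xi=r^2 .\tag{11}
$$

By rotation invariance this is holomorphic in $|\xi|<1$, and it equals one if $\xi ab=0$. Given $A,B\in\mathbb C$, let $a_\pm=(A\mp1)/2$ and $b_\pm=(B\mp1)/2$. From now on,

$$Z_+=Z^{(1)}_{N+1}(a_+,b_+;\xi),\quad Z_0=Z^{(2)}_N(A,B;\xi),\quad Z_-=Z^{(4)}_{m}(2a_-,2b_-;\xi).$$

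The staggering in (1) corresponds to $A=B=2n+1$. We remove the Szegő factors by setting

$$F_N=(1-\xi)^{AB}Z_0,\qquad G_{N,\pm}=(1-\xi)^{2a_\pm b_\pm}Z_\pm .$$

**Theorem 2.** *Let $\vartheta=\xi\partial_\xi$ and $\eta=\vartheta\ln F_N$. For all complex $A,B$, the functions $\psi_{N,\pm}=G_{N,\pm}/\sqrt{F_N}$ satisfy*

$$
\vartheta^2\psi\pm\frac12\Big[N-\frac{(A+B)\xi}{1-\xi}\Big]\vartheta\psi+\Big[\frac{a_\pm b_\pm\,\xi}{(1-\xi)^2}+\frac34\vartheta\eta-\frac{1+\xi}{4(1-\xi)}\,\eta\Big]\psi=0 .\tag{12}
$$

*For odd $N$,*

$$
NZ_0=[N(1-\xi)+(A+B)\xi]\,Z_+Z_-+2(1-\xi)(Z_-\vartheta Z_+-Z_+\vartheta Z_-).\tag{13}
$$

For the proof, put $x=rz$. By rotation invariance, $x$ may run over any fixed circle with $|\xi|<|x|<1$. Up to constants, the three averages are then those of (4) with

$$w=x^{-N/2-1}(1-x)^{a_+}(1-\xi/x)^{b_+},\qquad f=x(x-1)(x-\xi).$$

Condition (3) holds, and

$$2g=(A+3-N)x^2+[N-2+(N+B-A-2)\xi]\,x-(N+B-1)\xi .$$

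We need three loop equations for (11). Apply $\sum_j\partial_j\circ v(x_j)$ to $X$ times its integrand, taking for $(v,X)$ the pairs $(x-x^2,1)$, $(x-x^2,p_1)$ and $(f,1)$. Put $\theta=\beta/2$, $c=a+1+\theta(M-1)$ and $\mathcal D=(1-\xi)\vartheta+Mb\xi$. With brackets denoting insertions in (11), the results are

$$
\begin{aligned}
c\langle p_1\rangle&=-\mathcal D\langle1\rangle,\\
c\langle p_1^2\rangle+\langle p_2\rangle&=(1-\mathcal D)\langle p_1\rangle,\\
\theta\langle p_1^2\rangle+(c+1-\theta)\langle p_2\rangle&=[c-a+(c-b)\xi]\langle p_1\rangle+Mb\xi\langle1\rangle .
\end{aligned}\tag{14}
$$

In (14), and only there, the variables are not doubled at $\beta=4$.

For $\beta=1$, subtract the third equation from the second. For $\beta=2,4$, add $\theta$ times the second to the third. To state the outcome, take $\xi$ small and write

$$C=A+N,\quad d=(1-\xi)\vartheta,\quad W=\mathcal DZ_0/Z_0,\quad V=\mathcal DZ_\pm/Z_\pm,$$

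each $\mathcal D$ belonging to its own ensemble. Let a bar denote $\langle\cdot\rangle/\langle1\rangle$, and let $h_k$ be the complete symmetric functions of the unitary variables. Then

$$
\begin{aligned}
C\,\overline{h_1}&=-W,\qquad(C\pm1)\,\overline{p_1}=-2V,\\
2C(C+1)\,\overline{h_2}&=dW+W^2-[N+1+(C-B)\xi]W+CNB\xi,\\
\tfrac14C(C\pm1)\,\overline{p_1^2\mp p_2}&=dV+V^2\pm\tfrac12[N+(C-B\pm2)\xi]V\\
&\qquad\mp\tfrac14(C\pm1)(N\pm1)(B\mp1)\xi .
\end{aligned}\tag{15}
$$

The two identities (5) read

$$
\begin{aligned}
&\overline{h_2}-\overline{p_1}\,\overline{h_1}+\tfrac12\overline{p_1^2-p_2}=0,\\
&(C+1)\overline{h_2}-[N+(C-B)\xi+(C-1)\overline{p_1}]\,\overline{h_1}+\tfrac12(C-1)\overline{p_1^2+p_2}-NB\xi=0 .
\end{aligned}
$$

In the second, the coefficient of $z^{N-1}$ in $\delta\langle P\rangle_-$ has been simplified by the third equation of (14).

Multiply them by $C(C+1)/2$ and $C/2$ respectively, and insert (15). With $R=V-W/2$ one obtains

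$$
\begin{aligned}
dR+R^2&\pm\tfrac12[N+(C-B\pm2)\xi]R+\tfrac34dW+\tfrac14(2\xi-1)W\\
&\pm\tfrac14\xi\,[CNB-(C\pm1)(N\pm1)(B\mp1)]=0 .
\end{aligned}
$$

Now substitute

$$W=BC\xi+(1-\xi)\eta,\qquad R=\mp\tfrac12C\xi+(1-\xi)\vartheta\ln\psi_{N,\pm}.$$

The terms containing neither $\eta$ nor $\psi$ add up to $a_\pm b_\pm\xi$. Division by $(1-\xi)^2$ gives (12).

Since $a_-b_--a_+b_+=(A+B)/2$, the two equations (12) are mutually adjoint. Their conserved bilinear form is

$$\psi_{N,-}\vartheta\psi_{N,+}-\psi_{N,+}\vartheta\psi_{N,-}+\frac12\Big[N-\frac{(A+B)\xi}{1-\xi}\Big]\psi_{N,+}\psi_{N,-}.$$

It equals $N/2$ at $\xi=0$, which is (13). ∎

*Thermodynamic limit.*—Set $\xi=e^{-t/N}$ with ${\rm Re}\,t>0$. The variable $t$ corresponds to $2s$ in Ref. [1]. Let $\mathcal K_{AB}$ be the operator on $L^2(0,\infty)$ with kernel $k_{AB}(1+x+y)$, where

$$
k_{AB}(x)=\frac{e^{-xt/2}}{2\pi i}\int_{\mathcal L}(-u)^{-A}(t+u)^Be^{-xu}\,du\tag{16}
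$$

and $\mathcal L$ runs clockwise around $[0,\infty)$, close to it. Put

$$F(t)=\det(1-\mathcal K_{AB}\mathcal K_{BA}),\qquad\sigma=tF'/F .$$

We recall below that $F_N\to F$, and that $\sigma$ obeys the Painlevé V equation [11,15]

$$
(t\sigma'')^2=[\sigma-t\sigma'+2\sigma'^2+(A+B)\sigma']^2-4\sigma'^2(\sigma'+A)(\sigma'+B).\tag{17}
$$

At $A=B$ this is the equation of Ref. [1]. Finally, let $\Phi(\alpha,\alpha';z)=z^\alpha U(\alpha,1+\alpha-\alpha',z)$, with $U$ Tricomi's function, and define

$$
\begin{aligned}
\psi^0_+&=\Phi(-a_+,-b_+;t/2),\\
\psi^0_-&=\tfrac12\Phi(a_-,b_-;e^{i\pi}t/2)+\tfrac12\Phi(a_-,b_-;e^{-i\pi}t/2).
\end{aligned}\tag{18}
$$

**Theorem 3.** (a) *As $N\to\infty$, through odd values for the lower sign, $G_{N,\pm}$ converges locally uniformly in ${\rm Re}\,t>0$, $(A,B)\in\mathbb C^2$. The limit is $G_\pm=\sqrt F\,\psi_\pm$. Here $\sqrt F\to1$ as $t\to+\infty$, and $\psi_\pm$ is the unique solution of*

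$$
\psi''\mp\frac12\Big(1-\frac{A+B}{t}\Big)\psi'+\frac{4a_\pm b_\pm+3t\sigma'-\sigma}{4t^2}\,\psi=0\tag{19}
$$

*for which $\psi_\pm-\psi_\pm^0$ and its derivative are $\mathcal O(e^{-3t/4})$ as $t\to+\infty$. Moreover,*

$$F=\Big(1-\frac{A+B}{t}\Big)G_+G_-+2\,(G_+G_-'-G_+'G_-).$$

(b) *Let $B=\bar A$, and let the exponent $a$ in (11) have real part above $-1/2$. That is, ${\rm Re}\,A>0$ for the upper sign and ${\rm Re}\,A>-3/2$ for the lower. Then $G_\pm(t)>0$ for $t>0$, and*

$$
Z_\pm=(1-\xi)^{-2a_\pm b_\pm}\,G_\pm(-N\ln\xi)\,[1+o(1)]\tag{20}
$$

*uniformly in $0<\xi<1$. As $t\downarrow0$, $G_\pm(t)\sim C_\pm t^{2a_\pm b_\pm}$, where*

$$C_\pm=2^{-2a_\pm b_\pm}\frac{\mathsf g(a_\pm)\,\mathsf g(b_\pm)}{\mathsf g(a_\pm+b_\pm)\,\mathsf g(0)},\qquad\mathsf g(x)=\mathsf G(1+x)\,\mathsf G(1\pm\tfrac12+x),$$

*and $\mathsf G$ is the Barnes function.*

For the lower sign, (19) has a solution that decays roughly as $e^{-t/2}$. The expansion in $1/t$ therefore cannot identify $\psi_-$. The symmetric combination in (18) supplies the missing information.

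The proof has four steps. Estimates are uniform for bounded $A,B$ and large $N$, unless $N$ is said to be fixed.

(i) We begin with the unitary class, for which we need a uniform tail bound. The Geronimo–Case–Borodin–Okounkov identity [16] gives

$$F_N=\det(1-H_{AB}H_{BA}),\qquad(H_{AB})_{ij}=c_{N+1+i+j}\quad(i,j\ge0),$$

where $c_k$ are the Fourier coefficients of $(1-rz)^{-A}(1-r/z)^B$. For small $r$, Cauchy's estimate gives $c_k=\mathcal O(|2r|^k)$. Hence $F_N=1+\mathcal O(\xi^{N+1})$ at fixed $N$.

For $k>N>2|A|$, wrap the Fourier contour around the cut $rz\ge1$ and put $rz=e^{u/N}$. With $x=k/N$,

$$N^{1+B-A}c_k=\frac{e^{-xt/2}}{2\pi i}\int_{\mathcal L}\big[N(1-e^{u/N})\big]^{-A}\big[N(1-e^{-(t+u)/N})\big]^Be^{-xu}\,du .$$

Let $\mathcal L$ stay at a small distance $\kappa$ from the half-line, and let ${\rm Re}\,t\ge4\kappa$. The right side is then $\mathcal O\big((1+|t|)^{|B|}e^{-x({\rm Re}\,t/2-\kappa)}\big)$, and it converges to (16).

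Represent each matrix $H$ by the step kernel $NH_{\lfloor Nx\rfloor,\lfloor Ny\rfloor}$. The factors $N^{\pm(B-A)}$ cancel in the product. By dominated convergence the rescaled kernels converge in Hilbert–Schmidt norm, so $F_N\to F$ locally uniformly.

The same bound gives $F_N-1=\mathcal O(e^{-0.9\,{\rm Re}\,t})$ for ${\rm Re}\,t\ge1$, $|{\rm Im}\,t|\le1$. Cauchy's formula extends this estimate to derivatives for real $t\ge2$.

Theorem 1.1 of Ref. [11] implies (17) for this limit when $B=\bar A$ and ${\rm Re}\,A>-1/2$. After powers of $F$ are cleared, (17) is an identity between entire functions of $A,B$. It therefore holds for all $A,B$.

(ii) Drop $\eta$ from (12). In the variable $\xi/(\xi-1)$ the equation becomes hypergeometric. Its holomorphic solution equal to one at $\xi=0$ is

$$\psi_N^0={}_2F_1\Big(\alpha,\alpha';c;\frac{\xi}{\xi-1}\Big),\qquad\alpha=\mp a_\pm,\quad\alpha'=\mp b_\pm,\quad c=1\pm\frac N2 .$$

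Put $\omega=e^{t/N}-1$. For $\alpha-\alpha'\notin\mathbb Z$, the connection formula at infinity [17] reads

$$\psi_N^0=\frac{\Gamma(c)\Gamma(\alpha'-\alpha)}{\Gamma(c-\alpha)\Gamma(\alpha')}\,\omega^\alpha\,{}_2F_1\big(\alpha,\alpha\mp\tfrac N2;1+\alpha-\alpha';-\omega\big)+(\alpha\leftrightarrow\alpha').$$

The series tends to ${}_1F_1(\alpha;1+\alpha-\alpha';\pm t/2)$. The quantity $(N/2)^{-\alpha}\Gamma(c)/\Gamma(c-\alpha)$ tends to $1$ for the upper sign. For the lower sign $c$ is a half-integer, and the reflection formula gives the limit $\cos\pi\alpha$.

The expression of $U$ through two Kummer functions [17] now shows that $\psi_N^0\to\psi_\pm^0$ locally uniformly. Both sides are entire in $\alpha,\alpha'$, so the maximum principle removes the restriction on $\alpha-\alpha'$.

(iii) In the variable $t$, Eq. (12) is $\psi''+\lambda_N\psi'+(\mu_N+v_N)\psi=0$, with

$$
\begin{gathered}
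\lambda_N=\mp\frac12\Big(1-\frac{A+B}{N\omega}\Big),\qquad\mu_N=\frac{a_\pm b_\pm}{4N^2\sinh^2(t/2N)},\\
v_N=\frac34(\ln F_N)''+\frac{\coth(t/2N)}{4N}(\ln F_N)' .
\end{gathered}
$$

Away from the zeros of $F$, this equation converges to (19). For $t\ge T$, with $T$ large,

$$\lambda_N=\mp\tfrac12+\mathcal O(1/t),\qquad\mu_N=\mathcal O(t^{-2}),\qquad v_N=\mathcal O(e^{-0.9t}).$$

We first bound $\psi_N^0$, which solves the equation with $v_N=0$ and tends to one at infinity. View that equation as a first-order equation for $\psi_N^{0\prime}$. Integrate it from infinity for the upper sign, and from $T$ for the lower. Since $\mp{\rm Re}\,\lambda_N\ge0.4$,

$$|\psi_N^{0\prime}(t)|\le|\psi_N^{0\prime}(T)|\,e^{-0.4(t-T)}+Kt^{-2}\sup_{[T,\infty)}|\psi_N^0|,$$

with $K$ independent of $N$ and $T$. Take $T>2K$ and integrate once more from infinity. As $\psi_N^{0\prime}(T)$ converges by (ii), the supremum stays bounded. Thus $\psi_N^0=1+\mathcal O(1/t)$ and $\psi_N^{0\prime}=\mathcal O(t^{-2})$.

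Let $\mathsf E_N(t,t')$ propagate the vector $(\psi,\psi')$ under the equation with $v_N=0$. The matrix of this system is a constant matrix with eigenvalues $0$ and $\pm\frac12$, plus $\mathcal O(1/t)$. For large $T$, Gronwall's inequality gives $\|\mathsf E_N(t,t')\|=\mathcal O(e^{0.6|t-t'|})$.

The recursion for the Taylor coefficients in (12) has leading factor $k(k\pm N/2)$, which is nonzero for $k\ge1$. By (i), $\eta=\mathcal O(\xi^{N+1})$. Hence $\psi_{N,\pm}-\psi_N^0$ and its derivative are $\mathcal O(e^{-t})$ at fixed $N$. Variation of constants therefore leaves no term at infinity:

$$
\binom{\psi_{N,\pm}}{\psi_{N,\pm}'}(t)=\binom{\psi_N^0}{\psi_N^{0\prime}}(t)+\int_t^\infty\mathsf E_N(t,t')\binom{0}{v_N\psi_{N,\pm}}(t')\,dt' .\tag{21}
$$

On bounded functions on $[T,\infty)$, the integral operator has norm $\mathcal O(e^{-0.9T})$. This is below $\frac12$ for large $T$. So the Neumann series converges uniformly in $N$, and the integral in (21) is $\mathcal O(e^{-0.9t})$.

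Each term of the series has a limit by dominated convergence. The limit $\psi_\pm$ solves (19) with the stated boundary condition. Convergence is uniform on $[T,\infty)$, because $\psi_{N,\pm}=1+\mathcal O(1/t)$ and the derivatives are bounded. Any solution of (19) with that boundary condition obeys the limiting form of (21), since $3/4>0.6$. This proves uniqueness.

The differential equation carries the convergence along any path in ${\rm Re}\,t>0$ that avoids the zeros of $F$. These zeros are isolated and $G_{N,\pm}$ is holomorphic, so the maximum principle covers them too. The bounds are locally uniform in $A,B$, and Vitali's theorem makes the convergence locally uniform as well. The Wronskian formula is the limit of (13). This proves (a).

(iv) In case (b), $Z_\pm=\langle|\prod(1-rz_j)^a|^2\rangle$. By rotation invariance its Taylor coefficients in $\xi$ are nonnegative. By dominated convergence it is continuous at $\xi=1$, where the Morris integral [18] gives

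$$Z_\pm(1)=\prod_{j=0}^{M-1}\frac{\Gamma(1+a+\bar a+j\theta)\,\Gamma(1+j\theta)}{|\Gamma(1+a+j\theta)|^2}\sim C_\pm N^{2a_\pm b_\pm}.$$

Here $M=N+1$ or $m$. Hence $\rho_N(t)=Z_\pm(e^{-t/N})/Z_\pm(1)$ is nonincreasing and at most one. By (a), for $t>0$ it converges to

$$\rho(t)=t^{-2a_\pm b_\pm}G_\pm(t)/C_\pm .$$

This limit is nonincreasing and positive for large $t$, so it is positive for all $t>0$.

Next, $\rho_N(t)$ is the mean of $|\zeta_N(t)^a|^2$ in the circular Jacobi ensemble, whose density is proportional to $|\Delta|^\beta\prod|(1-z_j)^a|^2$. Here

$$\zeta_N(t)=\prod_j\frac{1-e^{-t/2N}z_j}{1-z_j}.$$

Li and Valkó [19] proved that, for $\beta>0$ and ${\rm Re}\,a>-1/2$, this normalised characteristic polynomial converges in law, locally uniformly in $t\in\mathbb C$, to a random entire function. Since $\zeta_N(0)=1$, it follows that $\ln\zeta_N(t_N)\to0$ in probability whenever $t_N\to0^+$. Fatou's lemma and $\rho_N\le1$ then give $\rho_N(t_N)\to1$.

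Consequently $\rho(0+)=1$, and by monotonicity $\rho_N\to\rho$ uniformly on $[0,T]$. Together with the uniform convergence on $[T,\infty)$ from (iii), this proves (b). ∎

*Wigner–Dyson correlations for $\beta=1$ and $4$.*—By Theorem 3(a), the replica limit commutes with $N\to\infty$. As a check, we recover the classical two-point functions. For small $a_\pm,b_\pm$, write

$$G_\pm=1+a_\pm b_\pm[\mathcal G_\pm(t)+o(1)].$$

Let $\mathcal U$ be the circular matrix of size $N\pm1$. Expanding (11) gives

$$S_\pm(t):=\lim_{N\to\infty}N^{-2}\sum_{k\ge1}\langle|{\rm tr}\,\mathcal U^k|^2\rangle\,e^{-kt/N}=2t^{-2}+\mathcal G_\pm''(t).$$

In terms of $G_\pm$, Eq. (19) is

$$
\begin{gathered}
G''-\Big[\frac\sigma t\pm\frac12\Big(1-\frac{A+B}t\Big)\Big]G'+\frac{Y_\pm+4a_\pm b_\pm}{4t^2}\,G=0,\\
Y_\pm=t\sigma'+\sigma^2+[1\pm(t-A-B)]\,\sigma .
\end{gathered}\tag{22}
$$

Since $G_\pm=1$ when $a_\pm b_\pm=0$, we have $Y_\pm=a_\pm b_\pm[y_\pm(t)+o(1)]$.

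For the orthogonal class, (17) is equivalent to

$$Y_+'(2t\sigma''-Y_+')+4\sigma'(1+\sigma')Y_++16a_+b_+\sigma'^2=0 .$$

At $A=B=1$ one has $\sigma=t/(e^t-1)$. The leading order is then a first-order linear equation for $y_+$. Its homogeneous solution $t(t\coth\frac t2-2)$ grows, and its decaying solution is

$$y_+=4\big[e^{-t}+(t\coth\tfrac t2-2)E_2(t)\big],$$

where $E_\ell$ is the exponential integral.

For the symplectic class we expand around $A=B=-1$. To first order, (16) gives $k_{AB}(x)=-2a_-e^{xt/2}E_2(xt)/x$. Hence $F'=-4a_-b_-(e^tE_1^2-E_2/t)$ to leading order, and

$$y_-=4\big[e^{-t}-(t+2)E_2(t)\big].$$

Equation (22) is now of first order in $\mathcal G_\pm'$. By (18), the boundary values of $\mathcal G_\pm'$ are $e^{t/2}E_1(t/2)/t$ and $-e^{-t/2}{\rm Ei}(t/2)/t$, up to $\mathcal O(e^{-3t/4})$. The solutions are

$$\mathcal G_+'=\frac2t\Big[E_2(t)+E_1\big(\tfrac t2\big)\sinh\tfrac t2\Big],\qquad\mathcal G_-'=\frac2t\Big[E_2(t)-e^{-t/2}\,{\rm Shi}\big(\tfrac t2\big)\Big].$$

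They give

$$
\begin{aligned}
S_+&=\frac{1-e^{-t}}{t^2}+2E_1\big(\tfrac t2\big)\Big(\frac{\sinh(t/2)}t\Big)',\\
S_-&=\frac{1-e^{-t}}{t^2}-2\,{\rm Shi}\big(\tfrac t2\big)\Big(\frac{e^{-t/2}}t\Big)' .
\end{aligned}
$$

These are the Laplace transforms of Dyson's form factors [18].

*Further examples.*—(i) Theorem 1 also applies after the mapping onto fermionic $\sigma$ models. Take $w=(1-x^2)^{-1/2}e^{ux}$ on $[-1,1]$, with $f=1-x^2$ and $N=2n+1$. Then $\tau_0$ is the Verbaarschot–Zirnbauer integral with $2n+1$ replicas [1]. The other two integrals exchange roles: $\tau_-$ is the $\sigma$ model of the orthogonal class, and $\tau_+$ that of the symplectic class [2].

Write $\tau_0\propto e^{2Nu}u^{-N^2}F(4u)$ and $\psi_\pm=e^{\pm u}u^{\mp N-1/2}\psi(4u)$. Equation (8) becomes (19) with the opposite sign and $A=B=2n+1$. The equations derived for integer replicas are thus the ones that Theorem 3 establishes for complex $n$.

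(ii) Take $w=x^{(\nu-1)/2}(1+x)^ne^{tx}$ on $(0,\infty)$, with $f=x(1+x)$, $\nu>-1$ and ${\rm Re}\,t<0$. Then (8) and (9) hold for the mass-dependent partition functions of the three chiral ensembles, at finite size and complex $n$.

(iii) In contrast with the gap probabilities of Ref. [7], the linear equation cannot be solved by quadratures of Painlevé functions at all replica numbers. At $A=B=0$ the transcendent vanishes identically, while

$$G_+=\sqrt{t/2\pi}\;e^{t/4}K_0(t/4),$$

and $K_0$ is not a Liouvillian function.

(iv) Two extensions are not proved here. One is the uniformity (20) for $B\ne\bar A$. The other is the case of several independent energy differences, where $\delta$ raises degrees by more than two and the argument no longer closes at second order.
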